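\documentclass[journal,onecolumn]{IEEEtran}

\usepackage{amsmath, amssymb, amsthm}
\usepackage{algorithm, algorithmic}
\usepackage{url}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\newcommand{\Reg}{\mathrm{Reg}}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{A Min-Cut Law for Quantized\\ Online Multi-Kernel Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Online multi-kernel learning with quantized messages is known to have sub-linear regret on connected graphs, but the known bounds are no better than those of nodes that never communicate. We determine how much communication can help when the nodes observe independent data streams. Let $\mu_j$ be the minimum, over node sets containing Node $j$, of the size of the set plus the number of bits that can enter it per round. For every connected graph, every choice of link capacities, and every horizon $T$ above a polynomial threshold, the minimax regret for convex Lipschitz losses is $\sum_j \sqrt{T/\mu_j}$, up to factors polylogarithmic in the numbers of nodes and kernels and independent of $T$. In this sense, one bit is worth one sample. The upper bound allows a different distribution at each node and competes with the exact kernel spaces. The lower bound holds for all protocols.
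\end{abstract}

\section{Introduction}

\IEEEPARstart{S}{ensors} exchange messages so that each of them can profit from data collected by the others. For independent samples, $J$ isolated learners incur a total regret of order $J\sqrt{T}$ in $T$ rounds, whereas a learner that sees all the data incurs order $\sqrt{JT}$. A network whose links carry a few bits per round lies somewhere between these extremes. This paper determines where.

Ortega and Jafarkhani \cite{ortega} extended the quantized Online Multi-Kernel Learning (OMKL) method of \cite{shen} to connected graphs, using the compressed gossip of \cite{koloskova}. After tuning, their bound on the total regret is of order $J\sqrt{T/(\rho^2\delta)}$, where $\rho$ is a spectral gap and $\delta$ is a compression parameter. It is measured against a random feature approximation of the best kernel, and it shows no gain over isolated nodes. For adversarial data this is unavoidable: without limits on computation, collaboration does not improve this regret \cite{patel, li}. If each node is instead charged for the adversarial losses of all nodes, the optimal worst-case dependence on $\rho$ and $\delta$ was found recently \cite{yang1, yang2}. Those bounds are also at least $J\sqrt{T}$, and they concern an abstract compressor in finite dimension.

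Collaboration does help when the streams are independent. Centralized rates are known for smooth losses when real vectors can be exchanged \cite{dekel}, including kernel least squares on graphs \cite{richards}. Optimal bit budgets are known for some nonparametric problems with a fusion center \cite{zhu}. The closest result to ours is that of Acharya et al.\ \cite[Thm.~1]{acharya}, who learn a norm-bounded linear model from $N$ identically distributed samples by passing a sketch of about $N$ bits from each machine to the next. That method is serial. If $n$ nodes on a path hold $T$ samples each, it takes about $n^2T/b$ rounds over $b$-bit links, so only about $\sqrt{b}$ nodes can pool their data within $T$ rounds.

We show that on a path the right number is $\min\{J,b\}$, and we find the answer for every network. Up to logarithmic factors, the minimax regret is $\sum_j\sqrt{T/\mu_j}$, where $\mu_j$ is the number of samples per round that could be routed to Node $j$ if every sample were a single bit and the whole network served Node $j$ alone. The spectral gap and the dimension play no role, and the number of kernels enters the leading term only through its logarithm. To our knowledge, no such characterization was known, even for one kernel on a path.

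The lower bound is a cut-set argument, in the tradition of \cite{ayaso}. The upper bound has three parts.
\begin{enumerate}
\item We learn with one kernel to accuracy $\varepsilon$ using about $\varepsilon^{-2}$ samples, $\varepsilon^{-2}$ bits, and only $\varepsilon^{-1}$ exchanges. The method is accelerated stochastic gradient descent \cite{lan} on the dual problem, with fresh random features at each step as in \cite{dai}. Gaussian sketches have been used for dual problems in \cite{pilanci} and for communication in \cite{core}. The new point is that a negative term in the duality gap absorbs all the sketching and quantization noise, without smoothness of the loss.
\item We reduce $P$ kernels to $\lfloor\log_2 P\rfloor+1$ single-kernel problems. Dual variables have been used to screen kernels before \cite{bach}. We observe that one dual solution for the average kernel always disposes of half of the kernels.
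\item We use R\"acke's tree \cite{racke} to split any network into clusters that can all run at once and whose total regret matches the cut-set bound.
\end{enumerate}

\section{Problem formulation}

Let $G=(V,E)$ be a connected, simple, undirected graph with $J$ nodes. In each round, Edge $e$ carries a string of $b_e\geq 1$ bits in each direction. In Round $t$, Node $j$ chooses a function $\hat f_t^j:\mathcal{X}\to[-U,U]$, receives a sample $(x_t^j,y_t^j)$, pays $\calC(\hat f_t^j(x_t^j),y_t^j)$, and then exchanges messages with its neighbors. A \emph{protocol} is any rule by which a node chooses its functions and messages from the samples and messages it has received and from random numbers independent of the data. Random numbers may be shared, as the random features are in \cite{ortega}. The nodes know the graph and the capacities, and local computation is not restricted.

We are given kernels $\kappa_1,\ldots,\kappa_P$ on $\mathcal{X}$. We write $\calH_\kappa$ for the Reproducing Kernel Hilbert Space (RKHS) of a kernel $\kappa$. The comparison class and the regret are
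\begin{equation}
\calF=\bigcup_{p=1}^P\{f:\|f\|_{\calH_{\kappa_p}}\leq U\},\qquad
\Reg_T=\sup_{f\in\calF}\ \E\sum_{j\in V}\sum_{t=1}^T\Big(\calC(\hat f_t^j(x_t^j),y_t^j)-\calC(f(x_t^j),y_t^j)\Big).
\end{equation}
For $S\subseteq V$, let $b(\partial S)$ be the total capacity of the edges with exactly one end in $S$. Define
\begin{equation}\label{eq:mu}
\mu_j=\min_{S\ni j}\big(|S|+b(\partial S)\big),\qquad \Lambda=\sum_{j\in V}\mu_j^{-1/2},\qquad \ell=\ln(3JP).
\end{equation}
By the max-flow min-cut theorem, $\mu_j$ is the largest flow into Node $j$ when every node supplies one unit. Taking $S=V$ shows that $\mu_j\leq J$, so $\Lambda\geq\sqrt{J}$. Throughout, $C$, $c$, and the constants in $O(\cdot)$ are positive absolute constants that may change from line to line.

To describe the algorithm, we rescale so that $U=1$ and the cost is convex and $1$-Lipschitz, and we subtract a function of $y$ so that $\calC(0,y)=0$. Let $[u]$ be the point of $[-1,1]$ nearest to $u$, and put
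\begin{equation}
\calL(u,y)=\calC([u],y)+|u-[u]|.
\end{equation}
This loss is convex and $1$-Lipschitz on $\R$, agrees with $\calC$ on $[-1,1]$, and satisfies $\calL([u],y)\leq\calL(u,y)$.

A \emph{cluster} is a set $A$ of $n$ nodes that learn a common predictor. Each of them contributes $\tau$ training samples, giving $(x_i,y_i)_{i=1}^N$ with $N=n\tau$. On $\R^N$ we use $\ip{\alpha}{\beta}=\frac1N\sum_i\alpha_i\beta_i$ and its norm $\|\cdot\|$. A function $f$ inside either of these stands for $(f(x_i))_i$. Coordinate $i$ of every vector is stored at the node that owns Sample $i$. By Fenchel duality, the training loss is
\begin{equation}\label{eq:fenchel}
\hat F(f)=\frac1N\sum_i\calL(f(x_i),y_i)=\max_{\alpha\in[-1,1]^N}\big(\ip{\alpha}{f}-\Psi(\alpha)\big),\qquad
\Psi(\alpha)=\frac1N\sum_i\max_{|u|\leq1}\big(\alpha_iu-\calC(u,y_i)\big).
\end{equation}
For a kernel with $\kappa(x,x)\leq1$, let $\kappa\alpha=\frac1N\sum_i\alpha_i\kappa(x_i,\cdot)$ and $|\alpha|_\kappa=\|\kappa\alpha\|_{\calH_\kappa}$. Then
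\begin{equation}\label{eq:norms}
|\alpha|_\kappa^2=\ip{\alpha}{\kappa\alpha},\qquad \sup_x|(\kappa\alpha)(x)|\leq|\alpha|_\kappa\leq\|\alpha\|,\qquad |\ip{\alpha}{f}|\leq|\alpha|_\kappa\|f\|_{\calH_\kappa}.
\end{equation}
A \emph{Gaussian feature} of $\kappa$ is a centered Gaussian process $z$ with covariance $\kappa$, obtained by giving independent standard normal coefficients to an orthonormal basis of $\calH_\kappa$. It satisfies
\begin{equation}\label{eq:feature}
\ip{\alpha}{z}\sim\mathcal{N}(0,|\alpha|_\kappa^2),\qquad \E[\ip{\alpha}{z}z]=\kappa\alpha,\qquad \E\, e^{\|z\|^2/4}\leq\sqrt2.
\end{equation}
The last bound follows from Jensen's inequality, and it holds for the $L_2$ norm of any probability measure on $\mathcal{X}$.

Clusters communicate only through \emph{additions}. In an addition of size $B$, every node of the cluster holds an element of a fixed abelian group with at most $2^B$ elements, and all of them learn the sum. Additions that do not depend on each other can be merged into one, and their sizes add.

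Our quantizer is the routine $\textsc{Measure}(\alpha,\kappa,s,\Delta,\bar\sigma)$, where $0<\Delta\leq\bar\sigma$. It draws fresh shared Gaussian features $z_1,\ldots,z_s$ of $\kappa$. Each node rounds its own part of the sum $\ip{\alpha}{z_r}$, independently and without bias, to one of the two nearest multiples of $\Delta/n$. The total $\hat u_r$ of the rounded parts satisfies
\begin{equation}\label{eq:round}
\E[\hat u_r\mid z_r]=\ip{\alpha}{z_r},\qquad |\hat u_r-\ip{\alpha}{z_r}|\leq\Delta.
\end{equation}
The nodes try to recover the integer vector $(n\hat u_r/\Delta)_{r\leq s}$ with one addition, using Lemma~\ref{lem:hash} below with $R=3n\bar\sigma/\Delta$.

\section{Algorithm and Regret Analysis}

Algorithm~\ref{alg} is the procedure run by a cluster. It has an integer parameter $K\geq1$ and uses a sufficiently large absolute integer $C_0$. For $\alpha\in[-1,1]^N$, the routine $\textsc{Norm}(\alpha,\kappa)$ calls $\textsc{Measure}(\alpha,\kappa,\lceil C_0\ln(2KP)\rceil,1/K,1)$ and returns $3/K$ plus twice the root mean square of the $\hat u_r$. We call one pass through the outer loop a \emph{stage}. There are $M=\lfloor\log_2P\rfloor+1$ stages. Every node of the cluster knows the functions $g_k$, and the minimization that defines $\alpha_k$ separates over coordinates, so it needs no communication.

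\begin{algorithm}[htbp]
\caption{Quantized multi-kernel learning in a cluster}\label{alg}
\begin{algorithmic}[1]
\STATE Set $\calP=\{1,\ldots,P\}$, $s=C_0K$, and $w=2/(K+1)$.
\WHILE{$\calP\neq\emptyset$}
\STATE Set $\kappa=|\calP|^{-1}\sum_{p\in\calP}\kappa_p$ and $\alpha_0=\bar\alpha_0=0\in\R^N$.
\FOR{$k=1,\ldots,K$}
\STATE Set $\beta_k=\frac{k-1}{k+1}\bar\alpha_{k-1}+\frac{2}{k+1}\alpha_{k-1}$ and $\nu_k=\textsc{Norm}(\beta_k,\kappa)$.
\STATE Call $\textsc{Measure}(\beta_k,\kappa,s,\nu_k,\nu_k)$ and set $g_k=\frac1s\sum_{r=1}^s\hat u_rz_r$.
\STATE Let $\alpha_k$ minimize $\frac kK\Psi(\alpha)+k\ip{g_k}{\alpha}+2\|\alpha-\alpha_{k-1}\|^2$ over $[-1,1]^N$.
\STATE Set $\bar\alpha_k=\frac{k-1}{k+1}\bar\alpha_{k-1}+\frac{2}{k+1}\alpha_k$.
\ENDFOR
\STATE Store the candidate $\hat f=-w\sum_{k=1}^Kk\,g_k$.
\STATE Compute $\textsc{Norm}(\bar\alpha_K,\kappa_p)$ for all $p\in\calP$ in one addition. Remove from $\calP$ the $\lceil|\calP|/2\rceil$ indices with the smallest values.
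\ENDWHILE
\STATE At each node, compute the average loss of every clipped candidate $[\hat f]$ on $\tau$ validation samples, and round it to the nearest multiple of $1/K$. Add these values over the cluster and return the clipped candidate with the smallest total.
\end{algorithmic}
\end{algorithm}

The online protocol uses the partition of $V$ given by Lemma~\ref{lem:network}, which assigns a rate $m_A\in[1,J]$ to each cluster $A$. Let $\chi$ be a sufficiently large absolute multiple of $\ell^9$. For every power of two $\tau\geq\chi(J+P)$, each cluster takes Rounds $1,\ldots,\tau$ for training and Rounds $\tau+1,\ldots,2\tau$ for validation. It runs Algorithm~\ref{alg} during Rounds $2\tau+1,\ldots,4\tau$ with
\begin{equation}\label{eq:K}
K=\Big\lfloor\min\Big\{\sqrt{|A|\tau},\ \sqrt{m_A\tau/\chi},\ \tau/(\chi J)\Big\}\Big\rfloor\geq1,
\end{equation}
and predicts with the output in Rounds $4\tau+1,\ldots,8\tau$. Before the first output is due, it predicts $0$. The protocol does not need to know $T$. We analyze it under the following assumptions, stated in the original scale.

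\begin{assumption}\label{as:kernel}
Each $\kappa_p$ is measurable, has a separable RKHS, and satisfies $\kappa_p(x,x)\leq1$.
\end{assumption}

\begin{assumption}\label{as:loss}
For every $y$, the cost $\calC(\cdot,y)$ is convex and $L$-Lipschitz on $[-U,U]$.
\end{assumption}

\begin{assumption}\label{as:data}
All samples are independent, and those of Node $j$ have an unknown distribution $\calD_j$. No relation between $\calD_1,\ldots,\calD_J$ is required.
\end{assumption}

Call a kernel \emph{rich} if, for every $D$, there are $D$ points whose Gram matrix has all eigenvalues at least $1/2$. The Gaussian, Laplacian, and Cauchy kernels on $\R^d$ are rich for every $d\geq1$, as one sees by taking points far apart.

\begin{thm}\label{thm:main}
Fix any connected graph and any capacities.

(a) Under Assumptions \ref{as:kernel}--\ref{as:data}, the protocol above satisfies, for all $T$,
\begin{equation}\label{eq:upper}
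\Reg_T\leq C\,LU\Big(\ell^{7}\sum_{j\in V}\sqrt{T/\mu_j}+\ell^{11}J(J+P)\Big).
\end{equation}

(b) Let $\calC(u,y)=L|u-y|$, let Assumption~\ref{as:kernel} hold, and let one of the kernels be rich. For every protocol and every $T$, there is a distribution $\calD$ such that independent samples with $\calD_1=\cdots=\calD_J=\calD$ give
\begin{equation}\label{eq:lower}
\Reg_T\geq\frac{LU}{7(1+\ln J)}\sum_{j\in V}\sqrt{T/\mu_j}.
\end{equation}
\end{thm}

Since $\Lambda\geq\sqrt J$, the two bounds agree up to a factor $O(\ell^{12})$ for all $T\geq J(J+P)^2$.

The proof of part (a) uses five lemmas. Lemma~\ref{lem:hash} gives the cost of a sum. Lemmas~\ref{lem:gen} and \ref{lem:stage} analyze one stage, and Lemma~\ref{lem:cluster} combines the stages. Lemma~\ref{lem:network} constructs the clusters.

When the distributions differ, the parts held by individual nodes can be much larger than their sum. The first lemma, which uses the linear coding idea of K\"orner and Marton \cite{korner}, lets us pay only for the size of the sum.

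\begin{lemma}\label{lem:hash}
Let $R\geq1$, and let each Node $j$ of a cluster hold $Y^j\in\Z^s$. After one addition of size $O(s\ln(2R))$, the nodes have a common vector that equals $\sum_jY^j$ whenever this sum has Euclidean norm at most $R\sqrt s$.
\end{lemma}
\begin{proof}
By comparing volumes, at most $(11R)^s$ integer vectors have norm at most $2R\sqrt s$. Take a prime $q$ with $(11R)^s<q\leq2(11R)^s$. Each nonzero vector $Y$ among them is nonzero modulo $q$, so a uniform $h\in\Z_q^s$ has $h^\top Y\equiv0$ with probability $1/q$. By the union bound, some $h$ has $h^\top Y\not\equiv0$ for all of them. Then $Y\mapsto h^\top Y\bmod q$ is injective on the integer vectors of norm at most $R\sqrt s$. The nodes add the residues $h^\top Y^j$ and invert this map, returning $0$ if there is no preimage.
\end{proof}

Call an execution of \textsc{Measure} \emph{good} if the root mean square of the numbers $\ip{\alpha}{z_r}$ lies in $[\frac12|\alpha|_\kappa,2|\alpha|_\kappa]$. By the chi-squared tail bound, an execution with $s$ features is good with conditional probability at least $1-2e^{-cs}$. If it is good and $|\alpha|_\kappa\leq\bar\sigma$, then by \eqref{eq:round} the $\hat u_r$ have root mean square at most $3\bar\sigma$, so they are recovered correctly. In particular, a good execution of \textsc{Norm} returns a value $\nu$ with
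\begin{equation}\label{eq:nu}
|\alpha|_\kappa+1/K\leq\nu\leq5\big(|\alpha|_\kappa+1/K\big).
\end{equation}
Define the \emph{ideal run} of Algorithm~\ref{alg} by two changes: \textsc{Measure} always returns the true $\hat u_r$, and any output of \textsc{Norm} that violates \eqref{eq:nu} is replaced by $|\alpha|_\kappa+1/K$. Use the same random numbers in both runs. By induction, the real run equals the ideal run if all executions in the ideal run are good.

For a cluster $A$, let $F(f)=\frac1n\sum_{j\in A}\E_{\calD_j}\calL(f(x),y)$, and let $\|\cdot\|_A$ be the $L_2$ norm for the average of its input distributions. Then $F$ is $1$-Lipschitz for $\|\cdot\|_A$, and $\hat F$ is $1$-Lipschitz for $\|\cdot\|$. With $\kappa$ ranging over the averages of nonempty subsets of the kernels, put
\begin{equation}
\Gamma=\max_\kappa\sup_{f\in\calH_\kappa}\Big(F(f)-\hat F(f)-\frac w8\|f\|^2_{\calH_\kappa}\Big).
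\end{equation}
The next lemma is a penalized form of the usual generalization bound for multiple kernels \cite{cortes}.

\begin{lemma}\label{lem:gen}
$\E\,\Gamma\leq16(K+1)\ln(2P)/N$.
\end{lemma}
\begin{proof}
Let $\epsilon\in\{\pm1\}^N$ be uniform. The contraction inequality \cite[Lemma 5]{meir} states that $\E\sup_\theta(a(\theta)+\sum_i\epsilon_i\varphi_i(h_i(\theta)))\leq\E\sup_\theta(a(\theta)+\sum_i\epsilon_ih_i(\theta))$ for real functions $a,h_i$ and $1$-Lipschitz functions $\varphi_i$. Symmetrization, contraction, and \eqref{eq:norms} give
\begin{equation*}
\E\,\Gamma\leq\E\max_\kappa\sup_f\Big(2\ip{\epsilon}{f}-\frac w8\|f\|^2_{\calH_\kappa}\Big)\leq\frac8w\,\E\max_\kappa|\epsilon|_\kappa^2=4(K+1)\,\E\max_p|\epsilon|^2_{\kappa_p},
\end{equation*}
because $|\epsilon|^2_\kappa$ is linear in $\kappa$. For a Gaussian feature $z$ of $\kappa_p$, \eqref{eq:feature} and $\cosh u\leq e^{u^2/2}$ yield
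\begin{equation*}
\E\,e^{N|\epsilon|_{\kappa_p}^2/4}=\E\,e^{\sqrt{N/2}\,\ip{\epsilon}{z}}\leq\E\,e^{\|z\|^2/4}\leq\sqrt2.
\end{equation*}
By Jensen's inequality, $\E\max_p|\epsilon|^2_{\kappa_p}\leq4\ln(2P)/N$.
\end{proof}

\begin{lemma}\label{lem:stage}
For each stage of the ideal run, there is a random variable $Z$ with $\E\,e^{Z/2}\leq2$ such that
\begin{equation}\label{eq:stage}
F(\hat f)+\Psi(\bar\alpha_K)+\frac K2|\bar\alpha_K|_\kappa^2\leq\Gamma+w(2+Z).
\end{equation}
\end{lemma}
\begin{proof}
Write
\begin{equation*}
a_k=\frac{k(k+1)}2,\qquad d_k=\alpha_k-\alpha_{k-1},\qquad \sigma_k=|\beta_k|_\kappa,\qquad \xi_k=g_k-\kappa\beta_k,\qquad Q=\sum_{k=1}^Kk\sigma_k^2.
\end{equation*}
All iterates lie in $[-1,1]^N$, so $\sigma_k\leq1$ and $\|d_k\|\leq2$. Also, $a_k\bar\alpha_k=a_{k-1}\bar\alpha_{k-1}+k\alpha_k$, $\bar\alpha_k-\beta_k=kd_k/a_k$, and $w=K/a_K$.

\emph{Step 1: the duality gap.} By strong convexity of the objective defining $\alpha_k$, every $\alpha\in[-1,1]^N$ satisfies
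\begin{equation}\label{eq:prox}
\frac kK\Psi(\alpha_k)+k\ip{g_k}{\alpha_k}+2\|d_k\|^2\leq\frac kK\Psi(\alpha)+k\ip{g_k}{\alpha}+2\|\alpha-\alpha_{k-1}\|^2-2\|\alpha-\alpha_k\|^2.
\end{equation}
Next, multiply the identity $\frac12|\bar\alpha_k|_\kappa^2=\ip{\kappa\beta_k}{\bar\alpha_k}-\frac12\sigma_k^2+\frac12|\bar\alpha_k-\beta_k|_\kappa^2$ by $a_k=a_{k-1}+k$. Since $\ip{\kappa\beta_k}{\bar\alpha_{k-1}}-\frac12\sigma_k^2\leq\frac12|\bar\alpha_{k-1}|_\kappa^2$ and $k^2\leq2a_k$, we get
\begin{equation}\label{eq:quad}
\frac{a_k}2|\bar\alpha_k|_\kappa^2-\frac{a_{k-1}}2|\bar\alpha_{k-1}|_\kappa^2\leq k\ip{\kappa\beta_k}{\alpha_k}-\frac k2\sigma_k^2+\|d_k\|^2.
\end{equation}
Add \eqref{eq:prox} and \eqref{eq:quad}, sum over $k$, and multiply by $w$. Use $\Psi(\bar\alpha_K)\leq\sum_kk\Psi(\alpha_k)/a_K$ and $\|\alpha\|\leq1$, and then maximize $\ip{\alpha}{\hat f}-\Psi(\alpha)$ over $\alpha$. By \eqref{eq:fenchel},
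\begin{equation}\label{eq:gap}
\hat F(\hat f)+\Psi(\bar\alpha_K)+\frac K2|\bar\alpha_K|_\kappa^2\leq w\Big(2-\frac Q2-\sum_k\big(k\ip{\xi_k}{\alpha_k}+\|d_k\|^2\big)\Big).
\end{equation}
Half of the term $-Q/2$ will pay for generalization, and the other half for the noise.

\emph{Step 2: generalization.} Let $\Xi=\sum_kk\xi_k$ and $\bar f=\hat f+w\Xi=-w\sum_kk\,\kappa\beta_k$. By Cauchy--Schwarz, $\|\bar f\|^2_{\calH_\kappa}\leq w^2a_KQ\leq2Q$. Thus $F(\bar f)\leq\hat F(\bar f)+\Gamma+wQ/4$, and the Lipschitz property gives
\begin{equation*}
F(\hat f)\leq\hat F(\hat f)+\Gamma+w\big(Q/4+\|\Xi\|+\|\Xi\|_A\big).
\end{equation*}
Together with \eqref{eq:gap}, this proves \eqref{eq:stage} for
\begin{equation*}
Z=\sum_kY_k-\sum_kk\ip{\xi_k}{\alpha_{k-1}}+\|\Xi\|+\|\Xi\|_A-\frac Q4,\qquad Y_k=-k\ip{\xi_k}{d_k}-\|d_k\|^2.
\end{equation*}

\emph{Step 3: the noise of one iteration.} Let $\|\cdot\|_*$ be the Hilbert norm on the direct sum of $\R$, $(\R^N,\|\cdot\|)$, and $(L_2,\|\cdot\|_A)$. Define the element $X_k=3k(\ip{\xi_k}{\alpha_{k-1}},\xi_k,\xi_k)$ of this space. Let $\E_k$ denote expectation given the training data and the run up to and including $\nu_k$. We claim that, for every $h$ determined by this history,
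\begin{equation}\label{eq:cosh}
\E_k\cosh\|h+X_k\|_*\leq e^{v_k}\cosh\|h\|_*,\qquad v_k=\frac k8\big(\sigma_k^2+K^{-2}\big).
\end{equation}
We use the method of Pinelis \cite{pinelis}. In a Hilbert space, the second derivative of $t\mapsto\cosh\|h+tX\|_*$ is at most $\|X\|_*^2\cosh\|h+tX\|_*$. For a centered $X$, Taylor's formula therefore gives
\begin{equation}\label{eq:pinelis}
\E\cosh\|h+X\|_*\leq\Big(1+\tfrac12\E\big[\|X\|_*^2e^{\|X\|_*}\big]\Big)\cosh\|h\|_*.
\end{equation}
Since $\xi_k=\frac1s\sum_r(\hat u_rz_r-\kappa\beta_k)$, equations \eqref{eq:feature} and \eqref{eq:round} show that $X_k$ is a sum of $s$ conditionally independent centered terms $X_{k,r}$. Write $\ip{\beta_k}{z_r}=\sigma_k\gamma_r$ with $\gamma_r$ standard normal. By \eqref{eq:round} and \eqref{eq:nu}, $|\hat u_r|\leq(\sigma_k+1/K)(|\gamma_r|+5)$. Using \eqref{eq:norms},
\begin{equation*}
\|X_{k,r}\|_*\leq\frac ks\Big(\sigma_k+\frac1K\Big)W_r,\qquad W_r=3(|\gamma_r|+5)(2\|z_r\|+\|z_r\|_A)+9.
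\end{equation*}
Now $W_r\leq C(1+\gamma_r^2+\|z_r\|^2+\|z_r\|_A^2)$. By \eqref{eq:feature} and H\"older's inequality, $\E_k[W_r^2e^{c_1W_r}]\leq C_1$ for absolute constants $c_1,C_1>0$ that do not depend on $C_0$. Take $C_0\geq\max\{2/c_1,8C_1\}$. Then $\frac ks(\sigma_k+1/K)\leq2/C_0\leq c_1$, and
\begin{equation*}
\sum_{r=1}^s\tfrac12\E_k\big[\|X_{k,r}\|_*^2e^{\|X_{k,r}\|_*}\big]\leq\frac{C_1k^2}{2s}\Big(\sigma_k+\frac1K\Big)^2\leq v_k.
\end{equation*}
Applying \eqref{eq:pinelis} to the $s$ terms in turn proves \eqref{eq:cosh}.

\emph{Step 4: the total noise.} Let $v=\sum_kv_k$, so that $2v\leq(Q+1)/4$. By \eqref{eq:cosh}, the process $\exp(-\sum_{i\leq k}v_i)\cosh\|\sum_{i\leq k}X_i\|_*$ is a supermartingale. Hence $\E\exp(\|\sum_kX_k\|_*-v)\leq2$.

With $\varrho=\|X_k\|_*/3$, we have $Y_k\leq\varrho\|d_k\|-\|d_k\|^2\leq\min\{\varrho^2/4,2\varrho\}$. It follows that $e^{Y_k}\leq\cosh(3\varrho)$: use $e^{\varrho^2/4}\leq1+\varrho^2/2$ for $\varrho\leq1$, and $e^{2\varrho}\leq e^{3\varrho}/2$ for $\varrho\geq1$. So \eqref{eq:cosh} with $h=0$ gives $\E_ke^{Y_k}\leq e^{v_k}$, and $\E\exp(\sum_kY_k-v)\leq1$.

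Each of $|\sum_kk\ip{\xi_k}{\alpha_{k-1}}|$, $\|\Xi\|$, and $\|\Xi\|_A$ is at most $\frac13\|\sum_kX_k\|_*$. Therefore
\begin{equation*}
Z\leq\Big(\sum_kY_k-v\Big)+\Big(\Big\|\sum_kX_k\Big\|_*-v\Big)+\frac14,
\end{equation*}
and Cauchy--Schwarz gives $\E\,e^{Z/2}\leq e^{1/8}\sqrt2\leq2$.
\end{proof}

\begin{lemma}\label{lem:cluster}
If $K^2\leq N$, the output $f_A$ of Algorithm~\ref{alg} satisfies $\E F(f_A)-F(f)\leq C\ln(2P)/K$ for every $f\in\calF$. The algorithm uses $O(\ell K)$ additions, of total size $O(\ell^3(K^2+P))$.
\end{lemma}
\begin{proof}
Fix $p$ and $f$ with $\|f\|_{\calH_{\kappa_p}}\leq1$. Consider the stage of the ideal run in which $p$ is removed, and let $\nu^{(p')}$, $p'\in\calP$, be the values computed at its end. At least half of them are at least $\nu^{(p)}$, so $\nu^{(p)}$ is at most $\sqrt2$ times their root mean square. The root mean square of the numbers $|\bar\alpha_K|_{\kappa_{p'}}$ is exactly $|\bar\alpha_K|_\kappa$. Thus, by \eqref{eq:nu},
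\begin{equation*}
|\bar\alpha_K|_{\kappa_p}\leq\nu^{(p)}\leq8\Big(|\bar\alpha_K|_\kappa+\frac1K\Big)\leq\frac K2|\bar\alpha_K|_\kappa^2+\frac{40}K.
\end{equation*}
By \eqref{eq:fenchel} and \eqref{eq:norms}, $\hat F(f)\geq-|\bar\alpha_K|_{\kappa_p}-\Psi(\bar\alpha_K)$. Let $\hat f_1,\ldots,\hat f_M$ be the candidates and $Z_1,\ldots,Z_M$ the variables of Lemma~\ref{lem:stage}. Applying \eqref{eq:stage} to the stage under consideration, we obtain
\begin{equation*}
\min_iF([\hat f_i])\leq\hat F(f)+\frac{40}K+\Gamma+w\big(2+\max_iZ_i\big).
\end{equation*}
We have $\E\hat F(f)=F(f)$ and, by Jensen's inequality, $\E\max_iZ_i\leq2\ln(2M)$. By Lemma~\ref{lem:gen}, the right side has expectation at most $F(f)+C\ln(2P)/K$.

Clipped candidates have losses in $[-1,1]$ and are independent of the validation samples. By Hoeffding's lemma, the final selection adds at most $2\sqrt{2\ln(2M)/N}+2/K$ to the expected risk. There are at most $MK+2P$ calls to \textsc{Norm} and $MK$ other calls to \textsc{Measure}. For large $C_0$, the real and ideal runs therefore differ with probability at most
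\begin{equation*}
2(MK+2P)(2KP)^{-2}+2MKe^{-2K}\leq4M/K.
\end{equation*}
The risks of their outputs always differ by at most $2$. This proves the risk bound.

There are $M(2K+1)+1$ additions. By Lemma~\ref{lem:hash}, each of the $MK$ calls that produce a $g_k$ has size $O(K\ell)$. Each call to \textsc{Norm}, and the final selection, has size $O((\ell+\ln K)^2)$. The latter quantity is always $O(\ell^2K)$, and it is $O(\ell^2)$ if $K\leq P$. Hence $MK+1$ of these cost $O(\ell^3K^2)$, and the remaining $2P$ cost $O(\ell^2(K^2+P))$.
\end{proof}

To construct the clusters, we use the following theorem of R\"acke \cite{racke}. \emph{There is a rooted tree whose leaves are the nodes of $G$, with the following property. For a tree edge $\eta$, let $S_\eta$ be the set of leaves below it, and call $b(\partial S_\eta)$ its capacity. If demands between pairs of nodes place a total of at most $b(\partial S_\eta)$ across each cut $S_\eta$, then they can be routed fractionally in $G$ with load at most $C\ln^3(2J)\,b_e$ on every edge $e$.}

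\begin{lemma}\label{lem:network}
There is a partition of $V$ into clusters $A$, with rates $1\leq m_A\leq J$, such that
\begin{equation}\label{eq:partition}
\sum_A\Big(\sqrt{|A|}+\frac{|A|}{\sqrt{m_A}}\Big)\leq46(1+\log_2J)\Lambda.
\end{equation}
Moreover, the clusters can share the edges so that each $A$ performs an addition of size $B$ in $O(\ell^6(B/m_A+J))$ rounds, whatever the other clusters are doing.
\end{lemma}
\begin{proof}
For $m\in\{1,2,4,\ldots\}$, delete from R\"acke's tree all edges of capacity less than $m$. Call the resulting components \emph{$m$-components}, and call one \emph{large} if it contains at least $m$ nodes of $G$. The \emph{level} of a node is the largest $m$ for which its $m$-component is large. It exists and is at most $J$. A cluster of rate $m$ is a nonempty set formed by all nodes of level $m$ in one $m$-component.

\emph{Step 1: counting.} Fix $m\leq2J$. Let $k_m$ be the number of large $m$-components, and let $V_m$ be the set of nodes outside them. We claim that
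\begin{equation}\label{eq:count}
k_m\sqrt m\leq6\Lambda,\qquad |V_m|\leq14\sqrt m\,\Lambda.
\end{equation}
Contract each $m$-component to one vertex, so that all remaining tree edges have capacity less than $m$. If $S$ is the set of nodes in a connected part of this tree, then $b(\partial S)$ is at most the total capacity of the tree edges leaving that part. Indeed, the tree path between the ends of any edge of $\partial S$ uses one of them.

Visit the non-root vertices from the bottom up. Whenever the remaining subtree of a vertex contains at least $m$ nodes, mark the vertex and detach that subtree as a \emph{piece}. Finally, mark the root. Let $k$ be the number of marked vertices. Every large component is marked, so $k_m\leq k$.

There are $k-1$ pieces and $k-1$ severed edges, each touching at most two pieces. So the node sets $S$ of the pieces have total boundary at most $2m(k-1)$, and at least half of them have $b(\partial S)\leq4m\leq4|S|$. By \eqref{eq:mu}, each such set contributes at least $|S|/\sqrt{5|S|}\geq\sqrt{m/5}$ to $\Lambda$. Hence $(k-1)\sqrt m\leq2\sqrt5\,\Lambda$. Since $\sqrt m\leq\sqrt{2J}\leq\sqrt2\,\Lambda$, we get $k\sqrt m\leq6\Lambda$.

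Now remove the marked vertices from the contracted tree, and call the remaining components \emph{branches}. Each branch has fewer than $m$ nodes, since its top vertex was not marked. At most $k$ branches contain the parent of a marked vertex. Every other branch is attached to the rest of the tree by a single edge, so its nodes have $\mu_j\leq2m$. There are at most $\sqrt{2m}\,\Lambda$ such nodes. Each marked vertex contains fewer than $m$ nodes of $V_m$. Therefore $|V_m|\leq2km+\sqrt{2m}\,\Lambda\leq14\sqrt m\,\Lambda$, which proves \eqref{eq:count}.

There are at most $k_m$ clusters of rate $m$, and all of them lie in $V_{2m}$. As $\sqrt{|A|}\leq\sqrt m+|A|/\sqrt m$, they contribute at most $k_m\sqrt m+2|V_{2m}|/\sqrt m\leq46\Lambda$ to the left side of \eqref{eq:partition}. Summing over $m\leq J$ proves \eqref{eq:partition}.

\emph{Step 2: routing.} Order the leaves of R\"acke's tree depth-first, so that every $S_\eta$ is an interval. Number the nodes of a cluster $0,\ldots,|A|-1$ in this order. For every $i\geq0$ and every multiple $u$ of $2^{i+1}$ with $u+2^i<|A|$, create a virtual link between $u$ and $u+2^i$, with demand $m_A$. These links form a spanning tree of $A$ of depth $O(\ell)$.

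For fixed $A$ and $i$, the links span disjoint intervals, so at most two of them cross a given cut $S_\eta$. A link of $A$ can cross $S_\eta$ only if $\eta$ lies in the $m_A$-component containing $A$. This forces $m_A\leq b(\partial S_\eta)$, and it holds for at most one cluster of each rate. The total demand across $S_\eta$ is thus $O(\ell^2)\,b(\partial S_\eta)$. By R\"acke's theorem, all demands can be routed with loads $O(\ell^5)\,b_e$.

As in \cite{raghavan}, draw $m_A$ independent simple paths for each virtual link from a path decomposition of its flow. Since $b_e\geq1$, the Chernoff bound and a union bound show that some outcome has $O(\ell^5)\,b_e$ paths through every edge $e$. Fix this outcome. By time sharing, every path can move one bit over each of its edges, in both directions, once every $O(\ell^5)$ rounds. Splitting a message among the $m_A$ paths and pipelining, we send $B$ bits over a virtual link in $O(\ell^5(B/m_A+J))$ rounds. An addition consists of passing partial sums up the spanning tree and the total back down.
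\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
We work with $L=U=1$. Consider a cluster with $n$ nodes and rate $m$. By Lemmas~\ref{lem:cluster} and \ref{lem:network}, and the choice of $\chi$, one run of Algorithm~\ref{alg} takes at most $\frac\chi2(K^2/m+P+KJ)$ rounds. By \eqref{eq:K} and $\tau\geq\chi P$, this is less than $2\tau$, so every run ends on time. Also $K^2\leq n\tau$.

Fix $f\in\calF$. The cluster predicts $0$ for at most $8\chi(J+P)$ rounds, each costing at most $n$ relative to $f$. In any later round its predictor $f_A$ is independent of the current samples, so its expected excess loss is $n(\E F(f_A)-F(f))\leq Cn\ell/K$. If $\tau\geq\chi J^3$, the third entry in \eqref{eq:K} is at least the second. Hence
\begin{equation*}
\frac1K\leq\frac2{\sqrt{n\tau}}+2\sqrt{\frac\chi{m\tau}}+\frac{2\chi J}\tau\,\mathbf{1}\{\tau<\chi J^3\}.
\end{equation*}
Each output is used for at most $4\tau$ rounds, only powers of two $\tau<T$ matter, and $O(\ell)$ of them lie in $[\chi J,\chi J^3)$. The expected excess loss of the cluster is therefore at most
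\begin{equation*}
C\ell\sqrt{\chi T}\Big(\sqrt n+\frac n{\sqrt m}\Big)+C\ell^2\chi\,n(J+P).
\end{equation*}
Sum over the clusters, and use \eqref{eq:partition} and $\chi=O(\ell^9)$. Undoing the rescaling gives \eqref{eq:upper}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Number the nodes so that $\mu_1\leq\cdots\leq\mu_J$. Since $\sum_{i\leq J}1/i\leq1+\ln J$, some $i$ satisfies $i/\sqrt{\mu_i}\geq\Lambda/(1+\ln J)$. Put $m=\mu_i$, $D=6mT$, and $\theta=U/\sqrt{2D}$. Choose points $x_1,\ldots,x_D$ as in the definition of a rich kernel. For $\epsilon\in\{\pm1\}^D$, let $\calD_\epsilon$ be uniform on the pairs $(x_r,\theta\epsilon_r)$. The minimum-norm interpolant of these pairs has squared norm at most $2D\theta^2=U^2$. So some $f\in\calF$ has zero loss, and the regret equals the expected total loss.

Draw $\epsilon$ uniformly. Fix a node $j\leq i$, a round $t\leq T$, and a set $S$ attaining $\mu_j$. Condition on all random numbers of the protocol and on the inputs $x$ of all nodes before Round $t$. These are independent of $\epsilon$. The function $\hat f_t^j$ is now determined by the signs of the labels observed in $S$ and by the bits that have entered $S$. Together these are at most $(|S|+b(\partial S))T\leq mT$ bits.

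Let $u_r$ be $\hat f_t^j(x_r)$ clipped to $[-\theta,\theta]$. As $\epsilon$ varies, the vector $(u_r)_r$ takes at most $2^{mT}$ values. For each fixed value, $\frac1D\sum_r\epsilon_ru_r$ is centered and sub-Gaussian with variance proxy $\theta^2/D$. The standard bound for a maximum of such variables gives
\begin{equation*}
\E\,\frac1D\sum_r\epsilon_ru_r\leq\theta\sqrt{\frac{2mT\ln2}D}\leq\frac\theta2.
\end{equation*}
Since $|\hat f_t^j(x_r)-\theta\epsilon_r|\geq\theta-\epsilon_ru_r$, Node $j$ has expected loss at least $L\theta/2$ in Round $t$. All losses are nonnegative, so the regret averaged over $\epsilon$ is at least
\begin{equation*}
\frac{iTL\theta}2=\frac{LU\sqrt T}{2\sqrt{12}}\cdot\frac i{\sqrt m}\geq\frac{LU\Lambda\sqrt T}{7(1+\ln J)}.
\end{equation*}
Some $\epsilon$ attains at least this average.
\end{proof}

\section{Examples and conclusions}

Theorem~\ref{thm:main} reduces the comparison of networks to the computation of minimum cuts. In the following examples, $T\geq J(J+P)^2$ and $\tilde\Theta$ hides only powers of $\ell$ and the factor $LU$.

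\emph{One bit per link.} If all $b_e=1$, then $\mu_j=1+\deg j$. Indeed, $S=\{j\}$ attains this value, and for any $S\ni j$, each neighbor of $j$ either lies in $S$ or contributes a boundary edge. The minimax regret is
\begin{equation*}
\tilde\Theta\Big(\sum_{j\in V}\sqrt{\frac{T}{1+\deg j}}\Big).
\end{equation*}
The complete graph thus attains the centralized rate $\tilde\Theta(\sqrt{JT})$ with one bit per link. So do two equal cliques joined by a single edge, although their spectral gap is very small.

\emph{Bounded degree.} If all $b_e=b$, then $\min\{J,1+b\}\leq\mu_j\leq\min\{J,1+b\deg j\}$. On every connected graph of bounded degree, the minimax regret is therefore
\begin{equation*}
\tilde\Theta\Big(J\sqrt{T/\min\{J,b\}}\Big).
\end{equation*}
A path, a ring, a grid, and an expander all have the same rate. Up to logarithmic factors, $b=J$ bits per round are necessary and sufficient for centralized performance.

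The result has limits. The protocol uses knowledge of the graph and shared randomness, and we have not bounded its computation; in particular, Lemma~\ref{lem:hash} decodes by search. The upper bound covers the hinge and logistic losses and all bounded kernels as in Assumption~\ref{as:kernel}, including random feature kernels. The lower bound is proved for the absolute loss and rich kernels, and smooth losses or inputs in a bounded low-dimensional set may need fewer bits. We have not optimized the powers of $\ell$, and the minimax regret remains open for short horizons, where the delay across the network matters.

For long horizons, the benefit that a quantized network can draw from cooperation in multi-kernel learning is determined, up to logarithmic factors, by the cut values $\mu_j$.

\end{document}
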